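\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Kol}{\operatorname{Kol}}

\begin{document}

\begin{center}
{\Large\textbf{Central limit theorem and Berry--Ess\'een bound for drift estimation of Ornstein--Uhlenbeck processes of the second kind with arbitrary self-similar noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the equation $dX_t=-\alpha X_tdt+dY_t$, where $Y_t=\int_0^te^{-s}dZ_{a_s}$, $a_t=He^{t/H}$, and $Z$ is any $H$-self-similar process with stationary increments, $0<H<1$. We construct an explicit estimator of $\alpha>0$ which is asymptotically normal at rate $\sqrt T$ whenever $Z$ has ergodic increments and a fourth moment. The law of $Z$ may be unknown, and no mixing condition is needed. If $Z$ has all moments and its increments satisfy the mean ergodic theorem at some power rate, however slow, we prove the Kolmogorov bound $O(1/\sqrt T)$ for this estimator and for the least squares estimator, provided the limit is nondegenerate. This covers all Hermite processes. Without the power rate, the error of the least squares estimator can be as large as $1/\log T$. The proofs rest on a martingale produced by the two invariance properties of $Z$.
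\end{abstract}

\section{Introduction}

Let $0<H<1$, and let $Z$ be an $H$-self-similar process with stationary increments ($H$-sssi), normalized by $EZ_1^2=1$. The Ornstein--Uhlenbeck process of the second kind driven by $Z$ solves
\begin{equation}\label{model}
dX_t=-\alpha X_t\,dt+dY_t,\qquad X_0=0,
\end{equation}
where, with $a_t=He^{t/H}$ and the Lamperti transform $U_t:=e^{-t}Z_{a_t}$,
\[
Y_t=\int_0^te^{-s}dZ_{a_s}:=U_t-U_0+\int_0^tU_s\,ds .
\]
The index $H$ is known, and $\alpha>0$ is to be estimated from $\{X_t,\ 0\le t\le T\}$.

This model was introduced in \cite{KS} for a fractional Brownian motion (fBm) $Z$. For fBm with $H>\frac12$, the least squares estimator (LSE) of \cite{HN} is
\begin{equation}\label{LSE}
\widetilde\alpha_T=\alpha-\frac{J_T-EJ_T}{\int_0^TX_t^2dt},\qquad J_T:=\frac12X_T^2+\alpha\int_0^TX_t^2dt .
\end{equation}
Indeed, $J_T$ is the Young integral $\int_0^TX\,dY$, and $J_T-EJ_T$ is the Skorohod integral. We take \eqref{LSE} as the definition for general $Z$. For fBm with $H>\frac12$, a central limit theorem (CLT) for $\widetilde\alpha_T$ is proved in \cite{AM}, and Balde, Belfadli and Es-Sebaiy \cite{BBE} obtained the Berry--Ess\'een bound $C/\sqrt T$. Second moment estimators are studied in \cite{AV,SV,EC}. All these works use Gaussian analysis.

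For the equation of the first kind, $dX_t=-\alpha X_tdt+dZ_t$, Gaussianity is essential. With a Hermite process of order $q\geq2$, the moment estimator converges at rate $T^{2(1-H)/q}$ to a Rosenblatt law \cite{NT}. Even for fBm, normality is lost when $H>\frac34$. The bound of \cite{BBE} has no such threshold, and one may ask why.

We show that normality in the model of the second kind comes from the symmetries of $Z$ alone. Put $V_t:=\int_0^te^{-(t-s)}X_sds$ and
\begin{equation}\label{rho}
\rho(\alpha):=\frac{H^{2H}\Gamma(2H)\Gamma(H\alpha+1-H)}{\alpha\,\Gamma(H\alpha+H)},\qquad
r(\alpha):=\frac{\rho(1)/\rho(\alpha)-1}{\alpha^2-1},
\end{equation}
with $r(1)$ defined by continuity. We will see that $r$ is a bijection from $(0,\infty)$ onto $(0,1)$. Our estimator is
\begin{equation}\label{est}
\widehat\alpha_T:=r^{-1}\left(\frac{\int_0^TV_t^2dt}{\int_0^TX_t^2dt}\right),
\end{equation}
with $\widehat\alpha_T:=1$ if the denominator vanishes. Unlike \eqref{LSE}, it can be computed from the data. Rates of normal approximation will require the following assumption.

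\medskip\noindent\textbf{(M)} $Z_1$ has moments of all orders, and there are $C,\gamma>0$ such that, for all $L>0$ and all $1$-Lipschitz maps $\Psi:L^2[0,1]\to[-1,1]$,
\[
\Var\left(\frac1L\int_0^L\Psi\big((Z_{s+u}-Z_s)_{0\le u\le1}\big)\,ds\right)\le CL^{-\gamma}.
\]

Our results are as follows.
\begin{itemize}
\item For \emph{every} $H$-sssi process with ergodic increments and $EZ_1^4<\infty$, the error $\sqrt T(\widehat\alpha_T-\alpha)$ converges in law to a normal distribution $\mathcal N(0,\sigma^2)$. Without ergodicity the limit is mixed normal (Theorem \ref{thm:clt}).
\item Under (M), if $\sigma>0$, then
\[
\sup_{z\in\R}\left|P\left(\frac{\sqrt T}{\sigma}(\widehat\alpha_T-\alpha)\le z\right)-\Phi(z)\right|\le\frac C{\sqrt T},
\]
where $\Phi$ is the standard normal distribution function. The same holds for $\widetilde\alpha_T$ with its own variance (Theorem \ref{thm:be}). All hypotheses hold for fBm with any $H\in(0,1)$, which includes the theorem of \cite{BBE}, and for Hermite processes of every order. For the LSE, the order $1/\sqrt T$ is already optimal in the Brownian case \cite{KP}.
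\item For every $H$ there is a noise with ergodic increments and all moments for which the error of the LSE is at least of order $1/\log T$ (Theorem \ref{thm:counter}). So the choice of estimator matters in the first statement.
\end{itemize}
Theorems \ref{thm:genclt} and \ref{thm:genbe} give the underlying limit theorems for general functionals of $Z$. In particular, the Brownian scaling limit of $Y$, proved for fBm in \cite{KS}, holds for every square integrable $H$-sssi process with ergodic increments.

The method has the following origins. Translations and dilations of $Z$ form a measure preserving action of the affine group. They interact like the horocycle and geodesic flows, an analogy developed for instance in \cite{FT}; ergodicity of the dilations is studied in \cite{Ta}. We use Gordin's martingale approximation \cite{Go}, and martingale proofs of the CLT for geodesic flows appear in \cite{LJ,CL}. Here the filtration is built from an auxiliary Poisson process, so that it is available for any $Z$. Lemma \ref{lem:quad} then shows that centered quadratic forms in $Z$ satisfy Gordin's condition automatically, up to a negligible term. For the rate we follow the inductive Lindeberg method of \cite{Bo,Ri}. The sharp bounds of \cite{Ri,LP} concern bounded variables, and that of \cite{Ji} concerns functions of independent variables. We have neither property, and the weighted concentration bound of Lemma \ref{lem:conc} takes their place.

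Section 2 sets up the notation and the filtration. Section 3 proves the CLT and Section 4 the Berry--Ess\'een bound. Section 5 contains the examples.

\section{Preliminaries}

The letter $N$ stands for a standard normal variable independent of everything else, $\|\cdot\|_p$ is the norm of $L^p(P)$, and $\Kol(\xi):=\sup_z|P(\xi\le z)-\Phi(z)|$. The positive constants $C,c$ may depend on $\alpha$ and on the law of $Z$, and vary between occurrences. For $\varepsilon>0$,
\begin{align}
\Kol(\xi+\xi')&\le\Kol(\xi)+P(|\xi'|>\varepsilon)+\varepsilon,\label{perturb}\\
\Kol(\xi)&\le2\Kol(\xi+\varepsilon N)+C\varepsilon.\label{smooth}
\end{align}
The first inequality is elementary. The second, with an absolute $C$, is \cite[Lemma 1]{Bo}. We also use the martingale CLT in the following form.

\begin{proposition}[{\cite[Theorem 3.2]{HH}, \cite{Bi}}]\label{prop:mart}
Let $\tau$ be an invertible measure preserving map, and let $(\F_k)_{k\in\mathbb Z}$ be a filtration with $\F_{k+1}=\tau^{-1}\F_k$. Let $d\in L^2$ be $\F_0$-measurable with $E[d|\F_{-1}]=0$, and set $M_n=\sum_{k=1}^nd\circ\tau^k$. For every random variable $\xi$, the pair $(\xi,M_n/\sqrt n)$ converges in law to $(\xi,\eta N)$, where $\eta^2$ is the conditional expectation of $d^2$ given the $\tau$-invariant events. If $\tau$ is ergodic, $(M_n)$ satisfies Donsker's invariance principle with variance $Ed^2$.
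\end{proposition}

\paragraph{The two flows.}
By stationarity of increments, $Z$ extends to an $H$-sssi process on $\R$. Since $E(Z_t-Z_s)^2=|t-s|^{2H}$, it has a measurable version with paths in $L^2_{loc}(\R)$. We realize it on $\Omega_0:=L^2_{loc}(\R)/\{\text{constants}\}$, and put $\|\omega\|_I:=\inf_{b\in\R}\|\omega-b\|_{L^2(I)}$. The variable $Z_u$ is the $L^2$ limit, as $\delta\to0$, of
\begin{equation}\label{Zdelta}
Z_u^\delta(\omega):=\frac1\delta\int_0^\delta\big(\omega(u+v)-\omega(v)\big)dv,\qquad\text{and}\quad\|Z_u^\delta-Z_u\|_2\le2\delta^H .
\end{equation}
Let $\lambda:=e^{1/H}$. The flows $(\theta_s\omega)(u):=\omega(s+u)$ and $(S_t\omega)(u):=e^{-t}\omega(\lambda^tu)$ preserve the law of $Z$, and
\begin{equation}\label{comm}
\theta_sS_t=S_t\theta_{\lambda^ts},\qquad Z_u\circ\theta_s=Z_{u+s}-Z_s,\qquad U_t=Z_H\circ S_t .
\end{equation}
We say that $Z$ has \emph{ergodic increments} if $\theta$ is ergodic. We write
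\[
A_Lf:=\frac1L\int_0^Lf\circ\theta_s\,ds,\qquad \mathcal I_T(f):=\int_0^Tf\circ S_t\,dt,\qquad
\sigma_f:=\lim_{T\to\infty}\frac{\|\mathcal I_T(f)\|_2}{\sqrt T},
\]
the last whenever the limit exists. Let $\Q$ be the space of quadratic forms $\iint U_sU_t\,\nu(ds,dt)$, where $\nu$ is a signed measure on $\R^2$ with $\iint e^{c(|s|+|t|)}|\nu|(ds,dt)<\infty$ for some $c>0$.

\paragraph{The stationary solution.}
Set $\bar V_t:=\int_{-\infty}^te^{-\alpha(t-s)}U_sds$ and $\bar X_t:=U_t+(1-\alpha)\bar V_t$. Then $d\bar X=-\alpha\bar Xdt+dY$ and $\bar V'=\bar X-\bar V$. Therefore
\[
X_t=\bar X_t-e^{-\alpha t}\bar X_0,\qquad V_t=\bar V_t-e^{-t}\bar V_0-\bar X_0\int_0^te^{-(t-s)-\alpha s}ds .
\]
The integrals $G^X:=\int_0^\infty(X_t^2-\bar X_t^2)dt$ and $G^V:=\int_0^\infty(V_t^2-\bar V_t^2)dt$ thus converge absolutely and belong to $\Q$, as do $\bar X_0^2$ and $\bar V_0^2$. If $EZ_1^4<\infty$, then in $L^2$,
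\begin{equation}\label{init}
\int_0^TX_t^2dt=\mathcal I_T(\bar X_0^2)+G^X+O(e^{-cT}),\qquad
\int_0^TV_t^2dt=\mathcal I_T(\bar V_0^2)+G^V+O(e^{-cT}).
\end{equation}

\begin{lemma}\label{lem:r}
We have $E\bar X_0^2=\rho(\alpha)$ and $E\bar V_0^2=r(\alpha)\rho(\alpha)$. The function $r$ is a smooth bijection from $(0,\infty)$ onto $(0,1)$, with $r'<0$. The ratio in \eqref{est} lies in $(0,1)$ whenever it is defined.
\end{lemma}

\begin{proof}
For $t\ge0$ we have $EU_0U_t=H^{2H}c_H(t)$, where
\[
c_H(t):=\tfrac12e^t\big(1+e^{-2t}-(1-e^{-t/H})^{2H}\big).
\]
This decays exponentially, so $U$ has a bounded spectral density $\varphi_U$. The spectral densities of $\bar V$ and $\bar X$ are $\varphi_U(x)/(\alpha^2+x^2)$ and $\varphi(x):=(1+x^2)\varphi_U(x)/(\alpha^2+x^2)$. Hence
\begin{equation}\label{second}
E\bar X_0^2=H^{2H}-(\alpha^2-1)E\bar V_0^2,\qquad E\bar V_0^2=\frac{H^{2H}}\alpha\int_0^\infty e^{-\alpha t}c_H(t)dt .
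\end{equation}
For $\alpha>1$ the last integral equals $\frac\alpha{\alpha^2-1}-\frac{H\Gamma(H\alpha-H)\Gamma(2H+1)}{2\Gamma(H\alpha+H+1)}$. This gives both formulas for $\alpha>1$, and then for all $\alpha>0$ by analyticity.

Under the probability density proportional to $\varphi$, the mean of $(1+x^2)^{-1}$ is $r(\alpha)$. Differentiating,
\[
r'(\alpha)=-2\alpha\Cov\big((1+x^2)^{-1},(\alpha^2+x^2)^{-1}\big)<0,
\]
because both functions decrease strictly in $x^2$. From \eqref{rho}, $r(0+)=1$ and $r(\alpha)=O(\alpha^{2H-2})$ at infinity. Finally, $X=V+V'$ and $V_0=0$ give $\int_0^TX^2=\int_0^TV^2+\int_0^TV'^2+V_T^2$, which proves the last claim.
\end{proof}

\paragraph{A filtration indexed by scale.}
Let $\Pi$ be a Poisson process on $\R\times(0,\infty)$ with intensity $y^{-2}dx\,dy$, independent of $Z$. Let $\theta_s$ and $S_t$ move its points by $(x,y)\mapsto(x-s,y)$ and $(x,y)\mapsto\lambda^{-t}(x,y)$. On the space $\Omega$ of pairs $(\omega,\Pi)$, both flows preserve $P$ and \eqref{comm} remains true. Put $\tau:=S_{-1}$. For a random variable $F$ on $\Omega$ and $k\in\mathbb Z$, we write $F_k:=F\circ\tau^k$.

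The abscissas of the points with $y>\lambda^{-k}$ form a Poisson process of intensity $\lambda^k$. After discarding an invariant null set, they cut $\R$ into bounded intervals $[x,x')$. Let $\mathcal C_k$ be the interval containing $0$. Then $\mathcal C_{k+1}\subset\mathcal C_k$, and $\lambda^k|\mathcal C_k|$ has density $xe^{-x}$. Let $\F_k$ consist of the events $A$ such that $\one_A\circ\theta_s=\one_A$ at every point of $\Omega$ where $s\in\mathcal C_k$. These $\sigma$-fields increase with $k$. Write $E_k:=E[\,\cdot\,|\F_k]$.

\begin{lemma}\label{lem:filt}
We have $\F_{k+1}=\tau^{-1}\F_k$ and, for $F\in L^1(\Omega)$,
\begin{equation}\label{Ek}
E_kF=\frac1{|\mathcal C_k|}\int_{\mathcal C_k}F\circ\theta_s\,ds .
\end{equation}
If $Z$ has ergodic increments, then $\tau$ is ergodic on $\Omega$.
\end{lemma}

\begin{proof}
The first claim follows from $\mathcal C_k\circ\tau=\lambda\mathcal C_{k+1}$ and $\theta_{\lambda s}\tau=\tau\theta_s$.

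It suffices to prove \eqref{Ek} for bounded $F$. The right side is $\F_k$-measurable, since $\mathcal C_k\circ\theta_s=\mathcal C_k-s$ for $s\in\mathcal C_k$. For bounded $G$, composing with $\theta_{-s}$ gives
\[
E\left[G\,(F\circ\theta_s)\frac{\one\{s\in\mathcal C_k\}}{|\mathcal C_k|}\right]
=E\left[(G\circ\theta_{-s})\,F\,\frac{\one\{-s\in\mathcal C_k\}}{|\mathcal C_k|}\right].
\]
If $G$ is $\F_k$-measurable, the integral of the right side over $s$ is $E[GF]$. This proves \eqref{Ek}.

The last claim uses Mautner's classical argument. If $F\in L^2$ and $F\circ\tau=F$, then \eqref{comm} gives $\|F\circ\theta_s-F\|_2=\|F\circ\theta_{\lambda^{-n}s}-F\|_2\to0$. So $F$ is $\theta$-invariant. On $\Omega$, the flow $\theta$ is the product of an ergodic flow and a mixing flow, hence ergodic. Thus $F$ is constant.
\end{proof}

\section{CLT for an arbitrary self-similar noise}

Call $f\in L^2(\Omega_0)$ \emph{admissible} if, for some $C>0$ and $c\in(0,1)$,
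\begin{equation}\label{adm}
\|f\circ\theta_s-f\|_2\le C|s|^c\quad(s\in\R),\qquad\|A_Lf\|_2\le CL^{-c}\quad(L>0).
\end{equation}
These conditions involve only translations, but they control the integrals along dilations.

\begin{lemma}\label{lem:gordin}
Let $f$ be admissible. There are $d,g\in L^2(\Omega)$, with $d$ $\F_0$-measurable and $E_{-1}d=0$, such that
\begin{equation}\label{decomp}
\mathcal I_n(f)\circ\tau^n=M_n+g_1-g_{n+1},\qquad M_n:=d_1+\dots+d_n .
\end{equation}
In particular, $\sigma_f=\|d\|_2$. Moreover, $\|f-E_kf\|_2+\|g-E_kg\|_2\le Ce^{-ck}$ for $k\ge0$.
\end{lemma}

\begin{proof}
The intervals $\mathcal C_k$ are independent of $Z$. Conditioning on them in \eqref{Ek}, we get
\[
\|f-E_kf\|_2^2\le CE|\mathcal C_k|^{2c}\le C\lambda^{-2ck},\qquad
\|E_{-k}f\|_2^2\le CE|\mathcal C_{-k}|^{-2c}\le C\lambda^{-2ck}.
\]
By \eqref{comm}, $F:=\mathcal I_1(f)$ is also admissible, so it satisfies the same bounds. Since $E_jF_k=(E_{j-k}F)\circ\tau^k$, the series
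\begin{equation}\label{gseries}
g:=\sum_{k\ge0}E_{-1}F_k-\sum_{k<0}(F_k-E_{-1}F_k),\qquad d:=\sum_{k\in\mathbb Z}(E_0-E_{-1})F_k
\end{equation}
converge geometrically in $L^2$. Subtracting term by term gives $F=d+g-g_1$. As $\mathcal I_n(f)\circ\tau^n=F_1+\dots+F_n$, we obtain \eqref{decomp}. For $j\ge0$ we have $g-E_jg=-\sum_{k<0}(F_k-E_jF_k)$, which gives the last bound.
\end{proof}

\begin{theorem}\label{thm:genclt}
Let $f$ be admissible. There is a random variable $\eta\geq0$ such that $(\xi,T^{-1/2}\mathcal I_T(f))$ converges in law to $(\xi,\eta N)$ for every $\tau$-invariant $\xi$. If $Z$ has ergodic increments, then $\eta=\sigma_f$, and $(T^{-1/2}\mathcal I_{Tt}(f))_{0\le t\le1}$ converges in law in $C[0,1]$ to $\sigma_f$ times a Brownian motion.
\end{theorem}

\begin{proof}
By \eqref{decomp}, $(\xi,\mathcal I_n(f))$ has the law of $(\xi,M_n+g_1-g_{n+1})$. Similarly, $(\mathcal I_j(f))_{j\le n}$ has the law of $(M_n-M_{n-j}+g_{n-j+1}-g_{n+1})_{j\le n}$. The maximum of $n$ identically distributed square integrable variables is $o(\sqrt n)$ in probability. Applied to $|g|$ and $\mathcal I_1(|f|)$, this disposes of the terms in $g$ and of non-integer times. Now apply Proposition \ref{prop:mart}, Lemma \ref{lem:filt} and the reversibility of Brownian increments.
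\end{proof}

\begin{corollary}
If $Z$ has ergodic increments, the finite-dimensional laws of $(T^{-1/2}Y_{Tt})_{t\ge0}$ converge to those of a Brownian motion with variance $2H^{2H}\Gamma(2H)\Gamma(1-H)/\Gamma(H)$.
\end{corollary}

\begin{proof}
The variable $U_0=Z_H$ is admissible. Indeed, $\|Z_H\circ\theta_s-Z_H\|_2\le2|s|^H$, and $A_LZ_H=L^{-1}\int_0^H(Z_{L+v}-Z_v)dv$ has norm at most $L^{H-1}$. The variance is $2H^{2H}\int_0^\infty c_H$, which is computed by letting $\alpha\to0$ in \eqref{second}.
\end{proof}

For a nonlinear $f$, the covariance of $Z$ does not determine $\|A_Lf\|_2$. However, $A_L(q-q\circ\theta_s)=O(1/L)$ in $L^2$ for any square integrable $q$. The next lemma reduces every centered element of $\Q$ to such differences. It does not apply to $\bar X_0^2-\rho(\alpha)$, which contains an additive constant.

\begin{lemma}\label{lem:quad}
Assume $EZ_1^4<\infty$. If $f\in\Q$ and $Ef=0$, there is an admissible $f^*$ such that $\sup_T\|\mathcal I_T(f)-\mathcal I_T(f^*)\|_2<\infty$.
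\end{lemma}

\begin{proof}
Write $[F]:=\sup_T\|\mathcal I_T(F)\|_2$, so that $[F\circ S_t-F]\le2|t|\,\|F\|_2$. For $t\ge0$ let $b=e^{-t/H}$ and
\[
q(t):=Z_{H(1-b)}^2,\qquad h(t):=\tfrac12b^{-H}\big(q(t)-q(t)\circ\theta_{Hb}\big).
\]
Since $q(t)\circ\theta_{Hb}=(Z_H-Z_{Hb})^2$, we have
\[
U_0U_{-t}=b^{-H}Z_HZ_{Hb}=\tfrac12b^{-H}\big(Z_H^2+Z_{Hb}^2-Z_{H(1-b)}^2\big)+h(t).
\]
Also $Z_{Hv}^2=v^{2H}U_0^2\circ S_{H\log v}$ for $v>0$. Therefore, uniformly in $t$,
\[
\big[U_0U_{-t}-c_H(t)U_0^2-h(t)\big]\le Cb^{-H}\big(b^{2H}|\log b|+(1-b)^{2H}|\log(1-b)|\big)\le C .
\]
As $U_sU_t=(U_0U_{-|t-s|})\circ S_{s\vee t}$, it follows that
\[
\big[U_sU_t-c_H(|t-s|)U_0^2-h(|t-s|)\big]\le C(1+|s|+|t|).
\]
Integrate against the measure $\nu$ defining $f$. The coefficient of $U_0^2$ is $H^{-2H}Ef=0$. Hence $[f-f^*]<\infty$ for $f^*:=\iint h(|t-s|)\,\nu(ds,dt)$.

It remains to check \eqref{adm}. First,
\[
\|A_Lh(t)\|_2\le b^{-H}\,\frac{Hb}{L}\,\|q(t)\|_2\le\frac CL .
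\]
Next, factoring a difference of squares and using the fourth moment gives $\|q(t)\circ\theta_s-q(t)\|_2\le C|s|^H$. Thus $\|h(t)\|_2\le C$ and, for any $\varepsilon\in(0,1]$,
\[
\|h(t)\circ\theta_s-h(t)\|_2\le C\min(1,e^t|s|^H)\le Ce^{\varepsilon t}|s|^{\varepsilon H}.
\]
For small $\varepsilon$ these bounds are integrable against $|\nu|$, so $f^*$ is admissible.
\end{proof}

From now on we use the notation
\[
f^\circ:=\bar V_0^2-r(\alpha)\bar X_0^2,\qquad Q_T:=\int_0^T\big(V_t^2-r(\alpha)X_t^2\big)dt,\qquad D_T:=\int_0^TX_t^2dt .
\]
On $\{D_T>0\}$ we have
\begin{equation}\label{ratio}
r(\widehat\alpha_T)-r(\alpha)=Q_T/D_T .
\end{equation}

\begin{theorem}\label{thm:clt}
Let $0<H<1$ and $\alpha>0$. Let $Z$ be any $H$-sssi process with $EZ_1^4<\infty$ and $P(Z=0\text{ a.e. on }(0,\infty))=0$. Then $\widehat\alpha_T\to\alpha$ almost surely, and
\[
\sqrt T(\widehat\alpha_T-\alpha)\longrightarrow\sigma N\quad\text{in law},
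\]
where $\sigma\ge0$ is a finite random variable independent of $N$. If $Z$ has ergodic increments, $\sigma$ is the constant
\begin{equation}\label{sigma}
\sigma=\frac{\sigma_{f^\circ}}{\rho(\alpha)|r'(\alpha)|}.
\end{equation}
If this constant is zero, then $T(\widehat\alpha_T-\alpha)$ is bounded in probability.
\end{theorem}

\begin{proof}
By Birkhoff's theorem, $D_T/T$ converges almost surely to $\xi$, the conditional expectation of $\bar X_0^2$ given the $S$-invariant events. For every $t$ we have $E[\bar X_t^2\one\{\xi=0\}]=0$. On $\{\xi=0\}$, the processes $\bar X$, $\bar V_t=\int_{-\infty}^te^{-(t-s)}\bar X_sds$ and $U=\bar X-(1-\alpha)\bar V$ therefore vanish almost everywhere. Hence $\xi>0$ almost surely.

By Lemma \ref{lem:r}, $f^\circ$ is a centered element of $\Q$. By Lemma \ref{lem:quad} and \eqref{init}, $Q_T-\mathcal I_T(f^*)$ is bounded in $L^2$ for some admissible $f^*$. In particular, the almost sure limit of $Q_T/T$ given by Birkhoff's theorem is zero. Consistency follows from \eqref{ratio}.

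By Theorem \ref{thm:genclt}, $(D_T/T,Q_T/\sqrt T)$ converges in law to $(\xi,\eta N)$. The delta method gives the result with $\sigma=\eta/(\xi|r'(\alpha)|)$. In the ergodic case, $\xi=\rho(\alpha)$ and $\eta=\sigma_{f^\circ}$. If $\sigma_{f^\circ}=0$, then $d=0$ in \eqref{decomp}, so $Q_T$ is bounded in $L^2$.
\end{proof}

One obtains confidence intervals without knowing the law of $Z$. Split $[0,T]$ into $m\ge2$ equal blocks, and compute \eqref{est} with both integrals restricted to each block. In the ergodic case with $\sigma>0$, the functional part of Theorem \ref{thm:genclt} shows that the $m$ estimates are asymptotically independent and normal with a common variance. Student's interval based on them has the nominal asymptotic level.

\section{Berry--Ess\'een bound}

In this section we assume (M), with $\gamma\le1$ without loss of generality.

For $R\ge1$, call a measurable function $F$ on $\Omega$ \emph{$R$-simple} if $|F|\le R$, if $F$ depends on $\Pi$ only through the points with $|x|\le R$, and if
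\[
|F(\omega,\Pi)-F(\omega',\Pi)|\le R\,\|\omega-\omega'\|_{[-R,R]} .
\]
For $\kappa\ge1$, let $K_\kappa(F)$ be the infimum of all $K\ge1$ such that, for each $\varepsilon\in(0,1]$, some $K\varepsilon^{-\kappa}$-simple $F'$ satisfies $\|F-F'\|_1\le\varepsilon$. Call $F$ \emph{regular} if it has all moments and $K_\kappa(F)<\infty$ for some $\kappa$. Constants below depend on a regular variable only through $\kappa$ and upper bounds for $K_\kappa(F)$ and the norms $\|F\|_p$.

\begin{lemma}\label{lem:K}
Fix $\kappa$ and write $K=K_\kappa$. There is an integer $B\ge2$ such that the following hold for all integers $\ell\ge1$.
\begin{enumerate}
\item[(i)] $K(\psi(F))\le K(F)$ if $\psi$ is $1$-Lipschitz and $\psi(0)=0$. Also $K(\sum_{i=1}^\ell F^{(i)})\le\ell^B\max_iK(F^{(i)})$.
\item[(ii)] $K(F\circ S_t)\le BK(F)$ for $|t|\le1$, and $K(E_0F)\le BK(F)$.
\item[(iii)] $\|E_{-\ell}F-EF\|_1\le BK(F)^3e^{-\ell/B}$.
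\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply $\psi$ to the approximants. For the sum, approximate each term within $\varepsilon/\ell$, which gives the factor $\ell^{1+\kappa}$.

(ii) Let $F'$ be $R$-simple. Then $F'\circ S_t$ is $\lambda^2R$-simple for $|t|\le1$. By \eqref{Ek}, $\one\{\mathcal C_0\subset[-2R,2R]\}E_0F'$ is $3R$-simple. Its $L^1$ distance from $E_0F'$ is at most $2Re^{-2R}\le1/R$. Take $F'$ within $\varepsilon/2$ of $F$; the corresponding $R$ is at least $2/\varepsilon$. This gives $K(E_0F)\le3\cdot2^\kappa K(F)$.

(iii) Let $F'$ be $R$-simple, and let $\bar F(\omega)$ be its average over $\Pi$. Given $\omega$, the variables $F'$ and $F'\circ\theta_s$ are independent for $|s|>2R$. Thus $\Var(A_LF')\le\Var(A_L\bar F)+4R^3/L$.

Let $\lambda^t=2R$ and $\Psi:=\bar F\circ\theta_R\circ S_{-t}$. Then $|\Psi|\le R$, and $\Psi$ is $R(2R)^{3/2}$-Lipschitz for $\|\cdot\|_{[0,1]}$. By \eqref{comm}, $A_L\bar F$ has the law of $A_{L/2R}\Psi$. So (M) gives
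\begin{equation}\label{simpleerg}
\|A_LF'-EF'\|_2\le CR^3L^{-\gamma/2},\qquad L\ge1 .
\end{equation}
By \eqref{Ek}, $|E_{-\ell}(F'-A_LF')|\le2RL/|\mathcal C_{-\ell}|$, whose mean is $2RL\lambda^{-\ell}$. Taking $L=\lambda^{\ell/2}$ yields $\|E_{-\ell}F'-EF'\|_1\le CR^3\lambda^{-\gamma\ell/4}$. Consequently
\[
\|E_{-\ell}F-EF\|_1\le2\varepsilon+CK(F)^3\varepsilon^{-3\kappa}\lambda^{-\gamma\ell/4}.
\]
Choose $\varepsilon^{3\kappa+1}=\lambda^{-\gamma\ell/4}$.
\end{proof}

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(i)] Sums and products of regular variables are regular. If $F$ is regular, so are $F_{\pm1}$ and $\sum_{j\ge1}E_0(F_j-EF)$. So are $F\circ S_t$ and $\mathcal I_t(F)$, uniformly in $0\le t\le1$.
\item[(ii)] Every element of $\Q$ is regular.
\item[(iii)] If $f$ is a regular function on $\Omega_0$, then $f-Ef$ is admissible, and the corresponding variables $d,g$ of Lemma \ref{lem:gordin} are regular.
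\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a product, truncate both factors at $\pm M$, which costs $C/M$ in $L^1$. Approximate the truncated factors within $M^{-2}$ by simple functions bounded by $M$, and note that a product of two $R$-simple functions is $2R^2$-simple. For $\mathcal I_t(F)$, note that an average of $R$-simple functions is $R$-simple.

Next, a series $\sum_jG^{(j)}$ is regular whenever
\begin{equation}\label{series}
\|G^{(j)}\|_1\le Ce^{-cj},\qquad K_\kappa(G^{(j)})\le Ce^{Cj},\qquad\sup_j\|G^{(j)}\|_p<\infty\ \text{ for all }p.
\end{equation}
Indeed, it converges in every $L^p$ by interpolation. To approximate it within $\varepsilon$, keep $O(1+\log(1/\varepsilon))$ terms and use Lemma \ref{lem:K}(i). By Lemma \ref{lem:K}, the terms $E_0(F_j-EF)$ satisfy \eqref{series}.

(ii) Let $M\ge2$ and $\delta=M^{-2/H}$. Let $U_t'$ be $e^{-t}Z_{a_t}^\delta$ truncated at $\pm M$. For $|t|\le\log M$, \eqref{Zdelta} shows that $U_t'$ is $CM^C$-simple and that $\|U_t-U_t'\|_2\le C/M$. Hence $\iint_{|s|,|t|\le\log M}U_s'U_t'\,d\nu$ is $CM^C$-simple, and lies within $CM^{-c}$ of $\iint U_sU_t\,d\nu$ in $L^1$.

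(iii) After averaging over $\Pi$, the $R$-simple approximants $f'$ of $f$ depend only on $\omega$. They satisfy \eqref{simpleerg} and $\|f'\circ\theta_s-f'\|_1\le R\sqrt{2R}\,|s|^H$. Taking $\varepsilon$ to be a small power of $1/L$ or of $|s|$ gives \eqref{adm} for $f-Ef$ in $L^1$. Interpolation gives it in $L^2$. The two series defining $g$ in \eqref{gseries} then satisfy \eqref{series}, and $d=\mathcal I_1(f-Ef)-g+g_1$.
\end{proof}

The next lemma inserts an unbounded weight into a concentration bound at the cost of a constant. H\"older's inequality would only give $\delta^{1-\varepsilon}$, which is not enough for the sharp rate.

\begin{lemma}\label{lem:conc}
Let $d$ and $W\ge0$ be regular. There are $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $(\Sigma_k)_{n/4\le k\le n}$ be adapted to $(\F_k)$, with $\Sigma_k-\Sigma_{k-1}=d_k$. Suppose that $\delta\ge n^{-1/2}$, and that $P(\Sigma_k\in I)\le\delta$ for all these $k$ and all intervals $I$ of length one. Then, for all such $I$,
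\[
E\big[W_k\one\{\Sigma_k\in I\}\big]\le C\delta,\qquad n/2\le k\le n .
\]
\end{lemma}

\begin{proof}
Fix $\kappa$ with $K(d),K(W)<\infty$, and take $B$ from Lemma \ref{lem:K}. For $j\geq0$ put
\[
q_j:=\exp(-3^j),\qquad b:=14B^3+1,\qquad\ell_j:=7B^2b^j .
\]
Let $\mathcal B_j$ be the set of variables $F$ with $0\le F\le1$, $EF\le q_j$ and $\log K(F)\le b^j$. Let $J$ be the least integer with $q_J\le1/n$. The sum $\sum_{i<J}\ell_i$ grows like a power of $\log n$, so it is at most $n/4$ for $n\geq n_0$. Define
\[
p_j:=\sup\Big\{E[F_k\one\{\Sigma_k\in I\}]:\ F\in\mathcal B_j,\ |I|=1,\ \tfrac n2-\textstyle\sum_{i<j\wedge J}\ell_i\le k\le n\Big\}.
\]
We claim that, for some $j_0$ independent of $n$,
\begin{equation}\label{claim}
p_j\le4q_j^{1/2}\delta,\qquad j\ge j_0 .
\end{equation}
For $j\ge J$ this holds because $p_j\le q_j$ and $q_j^{1/2}\le\delta$. We proceed by downward induction. Let $j_0\le j<J$, $\ell=\ell_j$ and $F\in\mathcal B_j$. Set
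\[
F':=(E_0F_\ell-q_j)_+,\qquad F'':=1\wedge\big(|d_{1-\ell}+\dots+d_0|-q_j^{-1/2}\big)_+ .
\]
Both belong to $\mathcal B_{j+1}$ if $j_0$ is large. Indeed, Lemma \ref{lem:K}(i)--(ii) bounds $\log K(F')$ and $\log K(F'')$ by $2B\ell+b^j=b^{j+1}$, once $b^j\ge\log K(d)$. Lemma \ref{lem:K}(iii) and Markov's inequality give
\[
EF'\le B\exp(3b^j-7Bb^j)\le q_{j+1},\qquad EF''\le\ell_j^8\|d\|_8^8\,q_j^4\le q_j^3=q_{j+1}.
\]
Let $I'$ be $I$ enlarged by $q_j^{-1/2}+1$ on each side. It is covered by at most $3q_j^{-1/2}$ unit intervals, and
\[
F_k\one\{\Sigma_k\in I\}\le F_k\one\{\Sigma_{k-\ell}\in I'\}+F_k''\one\{\Sigma_k\in I\}.
\]
Since $E_{k-\ell}F_k\le q_j+F'_{k-\ell}$, taking expectations yields
\[
p_j\le3q_j^{-1/2}(q_j\delta+p_{j+1})+p_{j+1}\le3q_j^{1/2}\delta+16q_j\delta\le4q_j^{1/2}\delta .
\]
This proves \eqref{claim}.

Now let $u_j:=q_j^{-1/12}$. Since $EW^{13}<\infty$, we may enlarge $j_0$ so that $1\wedge(W-u_j)_+\in\mathcal B_j$ for $j\ge j_0$. We have
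\[
W\le u_{j_0}+1+\sum_{j\ge j_0}(u_{j+1}+1)\one\{W>u_j+1\},\qquad u_{j+1}=q_j^{-1/4}.
\]
By \eqref{claim}, the expectation to be bounded is at most $C\delta+8\delta\sum_jq_j^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:mbe}
Let $d$ be regular and $\F_0$-measurable, with $E_{-1}d=0$ and $Ed^2=1$. Let $G'$ be regular, and let $G$ satisfy $\|G\|_2\le C$ and $\|G-E_kG\|_2\le Ce^{-ck}$ for $k\ge0$. Then
\[
\Kol\big((G+M_n+G'_n)/\sqrt n\big)\le C/\sqrt n,\qquad n\ge1 .
\]
\end{lemma}

\begin{proof}
Put $\Delta_k:=\Kol((G+M_k)/\sqrt k)$. Fix a large $n$, and set
\[
m:=\lceil\sqrt n\rceil,\qquad\Sigma_k:=E_mG+M_k\quad(k\ge m),\qquad\delta_n:=n^{-1/2}+\max_{n/4\le k\le n}\Delta_k .
\]
By \eqref{perturb}, $\Kol(\Sigma_k/\sqrt k)$ differs from $\Delta_k$ by at most $C/\sqrt n$ for $n/4\le k\le n$. So Lemma \ref{lem:conc} applies with $\delta=C\delta_n$. Summing over unit intervals, we get for every regular $W\ge0$
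\begin{equation}\label{weighted}
E\left[\frac{W_k}{1+(\Sigma_k-y)^2/s^2}\right]\le Cs\,\delta_n,\qquad y\in\R,\quad s\ge1,\quad n/2\le k\le n .
\end{equation}

\emph{Step 1: corrected test functions.} Let $a\ge1$ and $y\in\R$. No constant below depends on $a$ or $y$. Put
\[
s_k^2:=a^2+n-k,\qquad h_k(x):=\Phi\Big(\frac{y-x}{s_k}\Big),\qquad\chi_k(x):=\frac1{1+(x-y)^2/s_k^2}.
\]
By Lemma \ref{lem:reg}, the $\F_0$-measurable variables
\[
w:=\sum_{j\ge1}E_0(d_j^2-1),\qquad\zeta:=\tfrac16d^3+\tfrac12dw,\qquad v:=\sum_{j\ge1}E_0(\zeta_j-E\zeta)
\]
are regular. They satisfy
\begin{equation}\label{correctors}
E_{k-1}(d_k^2-1+w_k-w_{k-1})=0,\qquad E_{k-1}(\zeta_k+v_k-v_{k-1})=E\zeta .
\end{equation}
Define $\Xi_k:=h_k(\Sigma_k)+\frac12h_k''(\Sigma_k)w_k+h_k'''(\Sigma_k)v_k$.

\emph{Step 2: one increment.} The function $h(x,t)=\Phi((y-x)/\sqrt t)$ solves $\partial_th=\frac12\partial_x^2h$. For $t\in[s_k^2,s_k^2+1]$ and $1\le j\le5$, we have $|\partial_x^jh(x,t)|\le Cs_k^{-j}\chi_k(x)$. Also $\chi_k(x+u)\le2(1+u^2)\chi_k(x)$. Expand $\Xi_k$ in $x$, and $\Xi_{k-1}$ in $t$, around $(\Sigma_{k-1},s_k^2)$. This gives
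\begin{align*}
\Xi_k-\Xi_{k-1}={}&h_k'(\Sigma_{k-1})d_k+\tfrac12h_k''(\Sigma_{k-1})(d_k^2-1+w_k-w_{k-1})\\
&+h_k'''(\Sigma_{k-1})(\zeta_k+v_k-v_{k-1})+O\big(s_k^{-4}\chi_k(\Sigma_k)W_k\big),
\end{align*}
with the regular weight $W:=(1+d^2)^3(1+w^2+v^2+w_{-1}^2+v_{-1}^2)$. By \eqref{correctors},
\begin{equation}\label{incr}
|E\Xi_k-E\Xi_{k-1}|\le C|Eh_k'''(\Sigma_{k-1})|+Cs_k^{-4}E[\chi_k(\Sigma_k)W_k].
\end{equation}
For $m<k\le n/2$ we have $s_k^2\geq n/2$, so the right side is at most $Cn^{-3/2}$. For $k>n/2$, its second term is at most $Cs_k^{-3}\delta_n$ by \eqref{weighted}. For the first term, integration by parts gives
\[
|Eh_k'''(\Sigma_{k-1})|\le|Eh_k'''(\sqrt{k-1}\,N)|+C\delta_n\int_\R|h_k^{(4)}|\le Cn^{-3/2}+Cs_k^{-3}\delta_n,
\]
because $Eh_k'''(\sqrt{k-1}\,N)=\partial_x^3h(0,a^2+n-1)$. Since $\sum_{k\le n}s_k^{-3}\le3/a$, summing \eqref{incr} yields
\[
|E\Xi_n-E\Xi_m|\le C/\sqrt n+C\delta_n/a .
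\]

\emph{Step 3: induction.} By \eqref{weighted}, $|E\Xi_n-Eh_n(\Sigma_n)|\le C\delta_n/a$. Since $|E\Sigma_m|\le C$ and $E\Sigma_m^2\le Cm$, Taylor's formula gives $|E\Xi_m-h_m(0)|\le C/\sqrt n$. Moreover,
\[
|h_m(0)-\Phi(y/\sqrt n)|\le Ca/\sqrt n,\qquad Eh_n(\Sigma_n)=P(\Sigma_n+aN\le y).
\]
Taking the supremum over $y$ and applying \eqref{smooth}, we obtain
\[
\Delta_n\le C_1a/\sqrt n+C_1\delta_n/a,\qquad n\ge n_0,
\]
with $C_1\ge1$ and $n_0$ independent of $a$. Let $\beta_n:=\max_{k\le n}\sqrt k\Delta_k$, so that $\sqrt n\delta_n\le1+2\beta_n$. Choosing $a=4C_1$ gives $\beta_n\le\sqrt{n_0}+4C_1^2+\frac14+\frac12\beta_n$. Hence $\beta_n$ is bounded, and $\delta_n\le C/\sqrt n$.

Finally, adding $G_n'$ to $\Sigma_n$ changes its distribution function at $y$ by at most
\[
P(|\Sigma_n-y|\le|G_n'|)\le E\left[\frac{1+G_n'^2}{1+(\Sigma_n-y)^2}\right]\le C\delta_n ,
\]
by \eqref{weighted}. One more use of \eqref{perturb} replaces $E_mG$ by $G$.
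\end{proof}

\begin{theorem}\label{thm:genbe}
Assume (M). Let $f,G,G'$ be regular functions on $\Omega_0$, with $Ef=0$ and $\sigma_f>0$. Then
\[
\Kol\left(\frac{\mathcal I_T(f)+G\circ S_T+G'}{\sigma_f\sqrt T}\right)\le\frac C{\sqrt T},\qquad T\ge1 .
\]
The constant is uniform over families with common regularity bounds and with $\sigma_f$ bounded away from zero.
\end{theorem}

\begin{proof}
Write $T=n+t$ with $n$ an integer and $0\le t<1$. By \eqref{decomp}, the numerator composed with $\tau^n$ equals
\[
\big(g_1+\mathcal I_t(f)+G\circ S_t\big)+M_n+(G'-g_1)\circ\tau^n .
\]
By Lemmas \ref{lem:gordin} and \ref{lem:reg}, the three terms divided by $\sigma_f$ satisfy the hypotheses of Lemma \ref{lem:mbe}, uniformly in $t$. Replacing $\sqrt n$ by $\sqrt T$ costs $O(1/T)$.
\end{proof}

We can now prove the bound for the estimators. Let $p:=\bar X_0^2-\rho(\alpha)$ and $\widetilde\sigma:=\alpha\sigma_p/\rho(\alpha)$. The limit $\sigma_p$ exists by Lemmas \ref{lem:gordin} and \ref{lem:reg}.

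\begin{theorem}\label{thm:be}
Let $0<H<1$ and $\alpha>0$, and let $Z$ be an $H$-sssi process satisfying (M). Define $\sigma$ by \eqref{sigma}. There is a constant $C$, depending only on $\alpha$ and the law of $Z$, such that for all $T\ge1$,
\begin{align*}
\sup_{z\in\R}\left|P\left(\frac{\sqrt T}\sigma(\widehat\alpha_T-\alpha)\le z\right)-\Phi(z)\right|&\le\frac C{\sqrt T}\qquad\text{if }\sigma>0,\\
\sup_{z\in\R}\left|P\left(\frac{\sqrt T}{\widetilde\sigma}(\alpha-\widetilde\alpha_T)\le z\right)-\Phi(z)\right|&\le\frac C{\sqrt T}\qquad\text{if }\widetilde\sigma>0 .
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{init}, uniformly for $|u|\le1$ and in $L^2$,
\[
Q_T-uD_T+u\rho(\alpha)T=\mathcal I_T(f^\circ-up)+G^V-(r(\alpha)+u)G^X+O(e^{-cT}).
\]
We have $|\sigma_{f^\circ-up}-\sigma_{f^\circ}|\le|u|\sigma_p$, and $P(D_T=0)\le C/T$ by Chebyshev's inequality. Theorem \ref{thm:genbe} and \eqref{perturb} therefore give, uniformly for $u$ in a fixed neighbourhood of zero,
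\begin{equation}\label{ratioBE}
P\left(\frac{Q_T}{D_T}\le u\right)=\Phi\left(\frac{\rho(\alpha)\sqrt T\,u}{\sigma_{f^\circ}}\big(1+O(u)\big)\right)+O(T^{-1/2}).
\end{equation}
Take $u=r(\alpha+x)-r(\alpha)=r'(\alpha)x(1+O(x))$, and put $z=\sqrt Tx/\sigma$. Since $r$ decreases, \eqref{ratio} gives
\[
P(\widehat\alpha_T-\alpha\ge x)=\Phi\big(-z(1+O(x))\big)+O(T^{-1/2}),\qquad|x|\le x_0 .
\]
If $x_0$ is small enough, the first term differs from $\Phi(-z)$ by at most $C|xz|e^{-z^2/8}\le C/\sqrt T$. The range $|x|>x_0$ follows by monotonicity from the cases $x=\pm x_0$. This proves the first bound.

For the LSE, we have in $L^2$
\[
J_T-EJ_T=\mathcal I_T(\alpha p)+\tfrac12\,p\circ S_T+\alpha(G^X-EG^X)+O(e^{-cT}).
\]
Hence \eqref{ratioBE} holds with $J_T-EJ_T$ and $\alpha p$ in place of $Q_T$ and $f^\circ$. By \eqref{LSE}, we conclude as before with $u=x$.
\end{proof}

\section{Examples and a counterexample}

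Let $I_q$ denote the multiple Wiener integral with respect to a two-sided Brownian motion $W$. For $q\ge1$ and $\frac12<H<1$, the Hermite process of order $q$ is $Z_u=I_q(z_u)$, where
\[
z_u(x_1,\dots,x_q)=c\int_0^u\prod_{i=1}^q(v-x_i)_+^{-\beta}dv,\qquad\beta=\frac12+\frac{1-H}q .
\]
For any $H\in(0,1)$, fBm is $I_1(z_u)$ with $z_u(x)=c\big((u-x)_+^{H-1/2}-(-x)_+^{H-1/2}\big)$. Further examples use a Brownian motion $B$ independent of $W$, with local time $L_t(x)$. They are the Kesten--Spitzer process $c\int L_t(x)W(dx)$ of \cite{KeS}, with $H=\frac34$, and the iterated Brownian motion $cW(B_t)$, with $H=\frac14$.

\begin{proposition}\label{prop:ex}
Every fBm and every Hermite process satisfies (M), with $\sigma>0$ and $\widetilde\sigma>0$. The Kesten--Spitzer process and the iterated Brownian motion satisfy (M), with $\widetilde\sigma>0$.
\end{proposition}

\begin{proof}
All these processes have moments of every order. Let $\Psi^{(s)}$ be the integrand in (M). To prove (M), it suffices to show that $|\Cov(\Psi^{(0)},\Psi^{(s+1)})|\le Cs^{-c}$ for $s\geq1$, uniformly in $\Psi$.

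\emph{fBm and Hermite processes.} For $0\le u\le1$, the squared $L^2$ norm of $z_u$ outside $(-s,\infty)^q$ is at most $Cs^{2H-2}$ for fBm. For a Hermite process it is at most
\[
C\int_0^1\!\!\int_0^1|v-v'|^{(1-2\beta)(q-1)}dv\,dv'\int_s^\infty x^{-2\beta}dx\le Cs^{1-2\beta}.
\]
So $\Psi^{(s+1)}$ is within $Cs^{-c}$ in $L^2$ of a function of the increments of $W$ on $(1,\infty)$. Such a function is independent of $\Psi^{(0)}$, and (M) follows.

For fBm, Wick's formula and Parseval's identity give, with $\varphi$ as in Lemma \ref{lem:r},
\[
\sigma_p^2=4\pi\int_\R\varphi^2>0,\qquad\sigma_{f^\circ}^2=4\pi\int_\R\Big(\frac1{1+x^2}-r(\alpha)\Big)^2\varphi(x)^2dx>0 .
\]

For a Hermite process, let $\phi(x):=\prod_i|x_i|^{-1/2}$. Since $\frac12<\beta<1$, we have $\int z_u\phi=c'u^H$ with $0<c'<\infty$. So the kernel of $U_t$ has an integral $c_0>0$ against $\phi$ which does not depend on $t$. The kernels of $\bar V_0$ and $\bar X_0$ are then absolutely integrable against $\phi$, both with integral $c_0/\alpha$.

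Let $f$ be $f^\circ$ or $p$. By the product formula, the component of $f\circ S_t$ in the chaos of order $2q$ has kernel $\lambda^{-qt}k(\lambda^{-t}x)$, where $\int|k|\phi<\infty$. The integral $\int k\phi$ equals $(1-r(\alpha))c_0^2/\alpha^2$ or $c_0^2/\alpha^2$ respectively, and so is not zero. Choose $M$ such that $\int_\Lambda k\phi\ne0$ for the cone $\Lambda=\{\max|x_i|\le M\min|x_i|\}\subset\R^{2q}$. The symmetric function $\phi_T:=\phi\one_\Lambda\one\{1\le\max|x_i|\le\lambda^T\}$ has squared $L^2$ norm $CT$. By scaling and dominated convergence,
\[
\frac1TE\big[\mathcal I_T(f)I_{2q}(\phi_T)\big]\longrightarrow(2q)!\int_\Lambda k\phi\ne0 .
\]
The Cauchy--Schwarz inequality gives $\sigma_f>0$.

\emph{The other two processes.} The variable $E[\Psi^{(s)}|B]$ depends only on the increments of $B$ on $[s,s+1]$. Given $B$, the variables $\Psi^{(0)}$ and $\Psi^{(s+1)}$ are independent unless $B([0,1])$ meets $B([s+1,s+2])$. This event has probability $O(s^{-1/2})$, so (M) holds. Given $B$, the process $\bar X$ is centered Gaussian. By Jensen's inequality,
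\[
\Var\mathcal I_T(p)\ge2\int_0^T\!\!\int_0^TE\big(E[\bar X_s\bar X_t|B]^2\big)ds\,dt\ge2\int_0^T\!\!\int_0^T(E\bar X_s\bar X_t)^2ds\,dt\ge cT
\]
for $T\geq1$. Hence $\widetilde\sigma>0$.
\end{proof}

Our last result shows that Theorem \ref{thm:clt} is false for the LSE. In particular, the power rate in (M) cannot be replaced by ergodicity in the second bound of Theorem \ref{thm:be}.

\begin{theorem}\label{thm:counter}
For every $H\in(0,1)$ there is an $H$-sssi process with ergodic increments and moments of all orders such that, for each $\alpha>0$ and some $c>0$,
\[
\liminf_{T\to\infty}P\left(|\widetilde\alpha_T-\alpha|\ge\frac c{\log T}\right)>0 .
\]
\end{theorem}

\begin{proof}
Equip the half-plane $\{z=(x,y):y>0\}$ with the hyperbolic distance $\mathrm{dist}$ and the area $\mu(dz)=y^{-2}dx\,dy$. The kernel $e^{-t\,\mathrm{dist}}$ is positive definite for every $t>0$ \cite{FH}, and $x\mapsto1/(1+\log(1+x))$ is completely monotone. So there is a measurable centered Gaussian field $G$ with
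\[
E[G(z)G(z')]=\frac1{1+\log(1+\mathrm{dist}(z,z'))}.
\]
Let $\mathcal W$ be an independent white noise with intensity $\mu$, and let $\psi\neq0$ be a Lipschitz function with compact support. Define
\[
Z_u:=c\int y^H\Big(\psi\Big(\frac{u-x}y\Big)-\psi\Big(\frac{-x}y\Big)\Big)G(z)\,\mathcal W(dz).
\]
Its variance is positive for $u\ne0$, and is at most $C\int_0^\infty y^{2H-1}\min(1,u^2/y^2)dy<\infty$. We choose $c$ so that $EZ_1^2=1$.

The law of $(G,\mathcal W)$ is invariant under horizontal translations and under dilations, so $Z$ is $H$-sssi. All covariances of this Gaussian family tend to zero under horizontal translation. The translations are therefore mixing, and $Z$ has ergodic increments. Since $Z$ lies in the second chaos of $(G,\mathcal W)$, it has all moments.

We can write $\bar X_t=\int k(\lambda^{-t}z)G(z)\mathcal W(dz)$ with $0\ne k\in L^2(\mu)$. Thus $E[\bar X_t^2|G]=\int k(z)^2G(\lambda^tz)^2\mu(dz)$. The covariances of $G^2$ are nonnegative. For $z,z'$ in a fixed hyperbolic ball on which $k$ is not almost everywhere zero, and for $s,t\in[0,T]$, we have $\mathrm{dist}(\lambda^sz,\lambda^tz')\le T/H+C$. It follows that, for large $T$,
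\[
\Var\mathcal I_T(\bar X_0^2)\ge\Var E[\mathcal I_T(\bar X_0^2)|G]\ge\frac{cT^2}{\log^2T}.
\]
By \eqref{init}, $\Var J_T$ has a lower bound of the same order. The variable $J_T-EJ_T$ lies in the sum of the chaoses of order at most four, where the $L^4$ and $L^2$ norms are equivalent by hypercontractivity. The Paley--Zygmund inequality gives $P(|J_T-EJ_T|\ge cT/\log T)\ge c$. Since $D_T/T\to\rho(\alpha)$ almost surely, the claim follows from \eqref{LSE}.
\end{proof}

\end{document}
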